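# Decision Making Problems with Partially Logged Funnels: The Computational Value of Intermediate Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of a funnel's feedback an efficient learner needs. Xu, Meisami and Tewari obtain $\sqrt T$ regret for funnel bandits when every layer is logged. We log only some layers, and write $L$ for the largest number of consecutive layers seen only through their product. With unlimited computation, regret $\tilde O(\sqrt{dT})$ in dimension $d$ is attainable for every $L$.

For the linear link and $L\ge2$, we give a polynomial-time policy with regret
$$\tilde O\big(\min\{T,\ d^{L/8}T^{3/4},\ d^{L/2}\sqrt T\}\big).$$
We prove that these exponents are optimal at every polynomial horizon, assuming that a labelled parallel pancakes problem is hard. At long horizons, each further missing signal therefore multiplies the effective dimension by $d$. The lower bound also holds for the logistic link. For another smooth increasing link, a single missing signal forces almost linear regret. We prove the hardness assumption for low-degree polynomials and statistical queries, and give an unconditional statistical query bound for conversion prediction.

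## 1 Introduction

In a conversion funnel, a user passes through layers such as Open, Click and Purchase, and only the last one pays. Xu, Meisami and Tewari (2020) model each layer by a generalized linear model and bound the prediction error and the regret. Their analysis uses the signal of every layer. They compare experimentally with *Target*, a baseline that sees purchases only.

Intermediate signals can be costly or impossible to record, so we ask how far this requirement can be weakened. We find that polynomial-time regret is governed by the longest gap between logged layers. For the linear link and long horizons, the best efficient method treats a product of $L$ layers as an arbitrary polynomial of degree $L$. It pays for $d^L$ coefficients, although there are only $Ld$ parameters.

**Funnels and cascading bandits.** Conjunctive cascading bandits have the same product reward (Kveton et al., 2015; Liu et al., 2023). These analyses, like that of Xu et al., assume that the position of the first failure is revealed.

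**Hardness of learning.** Parallel pancakes are Gaussian mixtures that hide a direction by matching moments (Diakonikolas, Kane and Stewart, 2017). Bubeck et al. (2019) introduced a labelled version. The closest construction to ours is that of Tiegel (2024), who combines it with quadratic features to show that intersections of $k$ halfspaces need statistical queries of accuracy $d^{-\Omega(k)}$. We borrow both devices. That bound concerns the point at which learning can begin, with an unspecified constant in the exponent. We determine the exponent along the whole learning curve. Computational gaps between fast and slow rates were shown earlier for sparse regression (Zhang, Wainwright and Jordan, 2014).

**Tensor prediction.** A product of linear layers is a rank-one tensor. For third-order tensor completion under uniform sampling, Barak and Moitra (2016) obtain the slow rate $\sqrt{d^{3/2}/n}$, and Foster and Risteski (2019) obtain the fast rate $d^{3/2}/n$. Both give conditional lower bounds at $d^{3/2}$. Our result shows that the efficient fast rate is $d^3/n$ for general well-conditioned contexts. Our slow-rate algorithm is in the line of online matrix prediction (Hazan, Kale and Shalev-Shwartz, 2012) and semirandom refutation (Abascal, Guruswami and Kothari, 2021).

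**Our contributions.**

1. Our main result is a conditional lower bound on prediction error and regret for every $L\ge2$ and every polynomial sample size (Theorems 2 and 4).
2. We show that it is tight for the linear link (Theorems 1 and 4).
3. We prove the prediction bound unconditionally for statistical query algorithms below sample size $d^L$ (Theorem 3).
4. We construct a link, with derivative bounded above and below as Xu et al. require, for which no signal can be spared (Corollary 1).

## 2 Formulation

**Funnel structure.** There are $A\ge2$ arms and $J$ layers. Contexts $x_t\in\mathbb R^d$ are i.i.d. Playing arm $a$ on context $x$ generates independent bits $z_j\sim\mathrm{Bernoulli}(\mu(x^\top\theta_{a,j}))$ and signals $r_j=z_1\cdots z_j$. The conversion probability is $P_a(x)=\prod_j\mu(x^\top\theta_{a,j})$.

**Partial logging.** The learner sees $r_j$ only for $j\in\{j_1,\dots,j_k\}$, where $0=j_0<j_1<\dots<j_k=J$. The layers $j_{i-1}+1,\dots,j_i$ form a *block*, and $L$ is the length of the longest block. Xu et al. have $L=1$, and *Target* has $L=J$.

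**Assumption 1.** The known link $\mu:\mathcal I\to[0,1]$ is smooth on a compact interval $\mathcal I$, and $\mu'>0$ there. Every $x^\top\theta_{a,j}$ lies in $\mathcal I$ almost surely.

**Assumption 2.** We have $\|x\|\le2\sqrt d$, $\ \frac12I\preceq\mathbb E xx^\top\preceq2I$ and $\|\theta_{a,j}\|\le S$.

The *linear* link is $\mu(s)=s$ on $[0,1]$. The *logistic* link is $1/(1+e^{-s})$ on $[-S,S]$. We take $S\ge1$, and for the logistic link we take $S$ at least a constant $S_0(L)$.

The quantities $A,J,S,\mu$ are fixed. Constants $C$ do not depend on dimension or sample size, and $\tilde O$ hides logarithms. An algorithm is *efficient* if it is a randomized algorithm using polynomially many real operations in the dimension and sample size. We treat eigendecomposition and scalar root finding as exact. An estimator may output any efficiently evaluable function.

**The hardness hypothesis.** Let $K\ge4$ be even, and let $t_1<\dots<t_K$ be the zeros of the monic probabilists' Hermite polynomial $\mathrm{He}_K$. The Gauss–Hermite rule is the probability measure on these points that shares its first $2K-1$ moments with $N(0,1)$. Its weights are positive.

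A *$K$-family* is a family $(\nu_e)_{|e|\le\eta_0}$ of probability measures on $K$ points, with nodes and positive weights smooth in $e$. We require that $\nu_0$ is the Gauss–Hermite rule and that every $\nu_e$ shares its first $K-1$ moments with $N(0,1)$.

A test is given $\eta$ and $N$ pairs $(\xi_i,y_i)\in\mathbb R^m\times\{\pm1\}$, in which the $y_i$ are independent uniform signs.

- *Null:* the $\xi_i$ are i.i.d. $N(0,I_m)$, independent of the signs.
- *Planted:* a uniform unit vector $v$ is drawn once. Independently for each pair, $\xi$ is standard Gaussian on $v^\perp$, and $\langle\xi,v\rangle=\sqrt{1-\sigma^2}\,\tau+\sigma\zeta$ with $\tau\sim\nu_{\eta y}$ and $\zeta\sim N(0,1)$.

**Hypothesis 1.** Fix a $K$-family and $\gamma>0$. Suppose that $\eta\to0$, $\ m^{-O(1)}\le\sigma\le1$, and
$$N\le m^{K-\gamma},\qquad N\eta^2\le m^{K/2-\gamma}.\tag{1}$$
Then no efficient test distinguishes the two cases with advantage $1/3$ for all large $m$.

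This is the usual prediction for a hidden direction: a discrepancy $\lambda$ in moment $k$ needs about $m^{k/2}/\lambda^2$ samples (see Dudeja and Hsu, 2024). Here moment $K$ is off by $O(\eta)$ and moment $2K$ by a constant. The noise $\sigma$ is included because lattice methods solve noiseless versions (Zadik et al., 2022). We verify the prediction in the two standard restricted models.

**Proposition 1.** *Take parameters as in Hypothesis 1, and let $D=m^{\gamma/(2K)}$.*

*(a) Every function $p$ of the sample that is a polynomial of degree at most $D$ in the $\xi_i$ satisfies $|\mathbb E_{\rm planted}p-\mathbb E_{\rm null}p|\le o(1)\sqrt{\mathrm{Var}_{\rm null}\,p}$.*

*(b) Let $\varphi$ map a single pair into $[-1,1]$. For all but an $e^{-\Omega(D)}$ fraction of directions $v$, its planted mean is within $N^{-1/2}$ of its null mean.*

All remaining proofs are in Appendix A.

## 3 Supervised learning

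We first take a single funnel with $n$ logged examples. The *error* of an estimate is $\mathbb E(\hat P(x)-P(x))^2$, over the sample and a fresh context. Define
$$\rho_L(n)=\min\Big\{1,\ \sqrt{d^{L/2}/n},\ d^L/n\Big\}.$$

### 3.1 Implications from a two-layered case

The following example gives the idea. Let two layers convert with probabilities $\frac12(1\pm t/2)$, where $t$ is an unknown linear function of the context. Suppose there are $N$ possible contexts, each with $t^2=1+\eta y$ for a sign $y$.

The first signal reveals $t$ by linear regression. The final signal has mean $(3-\eta y)/16$, so it reveals only $y$. If $t$ is hard to find even from the contexts and their signs, the learner must estimate the $N$ signs separately. This costs error about $\min\{\eta^2,N/n\}$.

To make $N$ almost $d^L$, we need a product that is constant on a set matching many Gaussian moments. Put $B=t_K+2$. A *flat block of order $K$* consists of polynomials $f_1,\dots,f_L$ of degree at most two that map $[-B,B]$ into $\mathcal I$. For some $c\in(0,1)$, the product $F(t)=\prod_j\mu(f_j(t))$ must satisfy
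$$F(t_i)=c,\qquad F'(t_i)\ne0\qquad(i=1,\dots,K).$$

**Lemma 1.** *Let $L\ge2$. The linear and logistic links have flat blocks of order $2L$. There is also a link $\mu_*$ on $[0,1]$, satisfying Assumption 1, that has flat blocks of every even order $K\ge4$.*

### 3.2 Learning algorithm

We learn each block online. In round $t$, a forecaster sees $x_t$ and announces $\hat z_t\in[0,1]$. Let $o_t=1$ if the block is then reached, and $o_t=0$ otherwise. When $o_t=1$, the forecaster sees the bit $z_t$ recording whether the block was passed. Its conditional mean $Q(x_t)$ is the product of the block's layer probabilities. Write
$$\mathcal E=\mathbb E\sum_{t\le T}o_t(\hat z_t-Q(x_t))^2,\qquad g_t=o_t(z_t-\hat z_t).$$

**Lemma 2.** *(a) For every link, an inefficient forecaster has $\mathcal E=\tilde O(d)$. (b) For the linear link, an efficient forecaster has $\mathcal E=\tilde O(d^L)$. (c) For the linear link and $L\ge2$, Algorithm 1 is efficient and has $\mathcal E=\tilde O(\sqrt{d^{L/2}T})$.*

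Algorithm 1 combines defensive forecasting (Vovk, Takemura and Shafer, 2005) with the Cauchy–Schwarz step used to refute odd-order XOR formulas.

**Algorithm 1** (block of length $\ell\le L$).

1. Set $h=\lfloor\ell/2\rfloor$ and $D_1=(4d)^h$. If $\ell$ is even, set $\psi_t=1$ and $D_2=1$. Otherwise set $\psi_t=x_t/\sqrt2$ and $D_2=2d$.
2. Forecast arbitrarily for $T_0=\lceil8(1+D_1)\log(D_1T)\rceil$ rounds. Let $\hat\Sigma$ be the empirical second moment of $x^{\otimes h}$ in these rounds. Restart the clock, and set $\phi_t=(2I+2\hat\Sigma)^{-1/2}x_t^{\otimes h}$.
3. In round $t$, form $Y_t=(\phi_t\otimes\psi_t)\phi_t^\top$ and $B_t=\sum_{s<t}g_s\langle\psi_s,\psi_t\rangle\phi_s\phi_s^\top$. For $p\in[0,1]$, define the symmetric matrix
$$X_t(p)=\mathrm{diag}\left(\frac1{\sqrt{D_1D_2T}}\begin{pmatrix}0&Y_t\\Y_t^\top&0\end{pmatrix},\ \frac{B_t\otimes\phi_t\phi_t^\top}{D_1\sqrt{D_2}\,T},\ -\frac p{\sqrt T}\right).$$
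4. With $X_s=X_s(\hat z_s)$, let
$$W_{t-1}=\exp\sum_{s<t}(g_sX_s-X_s^2/2),\qquad H_t(p)=\mathrm{tr}\big[W_{t-1}e^{-X_t(p)^2/2}\sinh X_t(p)\big].$$
5. Forecast $1$ if $H_t(1)\ge0$. Otherwise forecast $0$ if $H_t(0)\le0$. Otherwise forecast a zero of $H_t$ in $(0,1)$.

### 3.3 Bounds on prediction error

**Theorem 1 (Upper bounds).** *For every link and every $L$, an inefficient estimator has error $\tilde O(d/n)$. For the linear link, an efficient estimator has error $\tilde O(d/n)$ if $L=1$, and $\tilde O(\rho_L(n))$ if $L\ge2$.*

In the lower bounds, $L\ge2$ and the link is one of the three in Lemma 1. Put $\rho^*=\rho_L$ for the linear and logistic links, and $\rho^*\equiv1$ for $\mu_*$.

**Theorem 2 (Efficient estimators).** *Assume Hypothesis 1. Let $\alpha,\varepsilon>0$ and $n=\lceil d^\alpha\rceil$. Every efficient estimator has worst-case error at least $d^{-\varepsilon}\rho^*(n)$ for infinitely many $d$.*

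A statistical query algorithm asks for means of $[-1,1]$-valued functions of one logged example. An oracle answers each query within a given tolerance. The next result needs no hypothesis.

**Theorem 3 (Statistical queries).** *Let $\alpha,\varepsilon>0$ and $n=\lceil d^\alpha\rceil$, with $\alpha<L$ unless the link is $\mu_*$. There is $\varepsilon'>0$ such that the following holds for all large $d$ of the form $\binom{m+2}2$. Every algorithm making at most $\exp(d^{\varepsilon'})$ queries of tolerance $n^{-1/2}$ has error at least $d^{-\varepsilon}\rho^*(n)$ for some funnel and some valid oracle.*

In the hard funnels, every layer's conversion probability is bounded below by a constant. Hence the contexts reaching every layer are well conditioned.

For the linear link and $\mu_*$, all parameters can also be placed within any prescribed constant $q>0$ of a known vector. The sequential and clustered dependencies of Xu et al. therefore do not remove the gap, however small a constant bounds the distance between layers. For the logistic link, our radius is a constant depending on $L$.

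## 4 Regret Analysis for Contextual Bandit

The regret is $R_T=\mathbb E\sum_{t\le T}[\max_aP_a(x_t)-P_{a_t}(x_t)]$.

### 4.1 Inverse gap weighting

We run one forecaster for each arm and block, and multiply the forecasts of each arm to obtain $\hat P_a$. We then use the rule of Abe and Long (1999) and Foster and Rakhlin (2020). Let $\hat a$ maximize $\hat P_a$. Play each $a\ne\hat a$ with probability $p_a=1/(A+\Gamma(\hat P_{\hat a}-\hat P_a))$, and give the remaining probability to $\hat a$. The parameter $\Gamma$ is chosen in the proof.

### 4.2 Regret analysis

**Theorem 4.** *(a) For every link and every $L$, an inefficient policy has $R_T=\tilde O(\sqrt{dT})$.*

*(b) For the linear link, an efficient policy has $R_T=\tilde O(\sqrt{dT})$ if $L=1$, and $R_T=\tilde O(T\sqrt{\rho_L(T)})$ if $L\ge2$.*

*(c) Assume Hypothesis 1. Let $L\ge2$, $\ \alpha,\varepsilon>0$ and $T=\lceil d^\alpha\rceil$. For each of the three links, every efficient policy has worst-case regret at least $d^{-\varepsilon}T\sqrt{\rho^*(T)}$ for infinitely many $d$.*

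For the linear link and $L\ge2$, the bounds meet in all three regimes.

| Horizon | Optimal efficient regret |
|---|---|
| $T\le d^{L/2}$ | $T$ |
| $d^{L/2}\le T\le d^{3L/2}$ | $d^{L/8}T^{3/4}$ |
| $T\ge d^{3L/2}$ | $d^{L/2}\sqrt T$ |

Taking $\alpha$ large in part (c) gives the following.

**Corollary 1.** *Assume Hypothesis 1 and $L\ge2$. For the linear and logistic links, no efficient policy has regret $\tilde O(d^\beta\sqrt T+\mathrm{poly}(d))$ with $\beta<L/2$. For $\mu_*$, no efficient policy has regret $\mathrm{poly}(d)\,T^\beta$ with $\beta<1$.*

In our scaling, with conversion probabilities bounded below, Theorem 3 of Xu et al. reads $\tilde O(d^{3/2}\sqrt T+\mathrm{poly}(d))$. For the linear link, an efficient policy can keep this guarantee exactly when $L\le3$, that is, when at least every third layer is logged. Over their whole class of links, it cannot be kept if any signal is lost.

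## 5 Discussion

For a fixed number of layers, intermediate signals are unnecessary for $\sqrt{dT}$ regret, but they determine what can be attained efficiently. With a linear link and a budget of $k$ signals, even spacing is optimal. The long-horizon regret is then $d^{\lceil J/k\rceil/2}\sqrt T$.

The results have three limits.

- Theorems 2 and 4(c) are conditional. We have not reduced Hypothesis 1 from an older conjecture. Proposition 1 is evidence for it, and the low-degree method has known failures on other problems (Jia and Vijayaraghavan, 2026).
- For the logistic link we prove no matching efficient upper bound, so its true exponent may be larger.
- We do not treat depths that grow with $d$, or similarity radii that shrink with $d$.

## A Missing Proofs

### A.1 Standard tools

**Hermite polynomials.** Let $h_k=\mathrm{He}_k/\sqrt{k!}$. Cramér's inequality gives $|h_k(t)|\le2e^{t^2/4}$. For standard Gaussian $\xi,\zeta$ and unit vectors $u,v$,
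$$\mathbb E\,h_k(\langle\xi,u\rangle)h_l(\langle\xi,v\rangle)=\mathbb 1_{k=l}\langle u,v\rangle^k,\qquad\mathbb E\,h_k(\sqrt{1-\sigma^2}\,t+\sigma\zeta)=(1-\sigma^2)^{k/2}h_k(t).$$
By hypercontractivity, a quadratic polynomial $p(\xi)$ satisfies $\|p\|_4\le3\|p\|_2$.

**Matrix Chernoff** (Tropp, 2012). Let $Y$ be a sum of independent $k\times k$ matrices, each between $0$ and $RI$, with $s_-I\preceq\mathbb EY\preceq s_+I$. Then
$$\Pr[\lambda_{\min}(Y)\le(1-\delta)s_-]\le ke^{-\delta^2s_-/(2R)}\quad(0<\delta<1),$$
$$\Pr[\lambda_{\max}(Y)\ge(1+\delta)s_+]\le k\big(e^\delta/(1+\delta)^{1+\delta}\big)^{s_+/R}\quad(\delta>0).$$

**Online square loss** (Cesa-Bianchi and Lugosi, 2006, Chapters 3 and 11). Let the outcomes lie in $[0,1]$. Exponential weights has regret at most $2\log|\mathcal G|$ against a finite class $\mathcal G$ of $[0,1]$-valued functions. For features in $\mathbb R^k$ of norm at most $R$, the Vovk–Azoury–Warmuth forecaster has regret at most $\|w\|^2+k\log(1+TR^2)$ against each linear function $w$.

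**Inverse gap weighting** (Foster and Rakhlin, 2020, Lemma 3). For all $P,\hat P\in[0,1]^A$, the rule of Section 4.1 satisfies
$$\sum_ap_a\big(\max_{a'}P_{a'}-P_a\big)\le\frac{2A}\Gamma+\frac\Gamma4\sum_ap_a(\hat P_a-P_a)^2.\tag{2}$$

### A.2 Proof of Proposition 1

Let $\lambda_k(e)=\int h_k\,d\nu_e$. It vanishes identically for $1\le k<K$. For $K\le k<2K$, it is smooth and vanishes at $e=0$. By Cramér's inequality it is bounded uniformly in $k$ and $e$.

Given $v$, the likelihood ratio of one pair is
$$\mathcal L_v(\xi,y)=\sum_{k\ge0}(1-\sigma^2)^{k/2}\lambda_k(\eta y)\,h_k(\langle\xi,v\rangle).$$
Under the null, therefore,
$$\langle\mathcal L_u,\mathcal L_v\rangle=\sum_{k\ge0}\kappa_k\langle u,v\rangle^k,\qquad\kappa_k=(1-\sigma^2)^k\,\mathbb E\big(\mathbb E[h_k(\tau)\mid y]\big)^2.\tag{3}$$
Here $\kappa_0=1$ and $\sum_k\kappa_k\le C/\sigma^2$. For $\varrho=\sqrt{D/m}\le1/2$,
$$\omega:=\sum_{k\ge1}\kappa_k\varrho^k\le C(\eta^2\varrho^K+\varrho^{2K}).\tag{4}$$
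By (1) and the choice of $D$, we have $N\omega=O(m^{-\gamma/2})$.

(a) We use the overlap calculation described by Kunisky, Wein and Bandeira (2019). Independent uniform unit vectors satisfy $0\le\mathbb E\langle u,v\rangle^j\le(j/m)^{j/2}$. The projection of $\mathbb E_v\mathcal L_v^{\otimes N}$ onto degree at most $D$ thus has squared norm
$$\sum_{k_1+\dots+k_N\le D}\kappa_{k_1}\cdots\kappa_{k_N}\,\mathbb E\langle u,v\rangle^{k_1+\dots+k_N}\le(1+\omega)^N=1+o(1).$$
Its constant component is $1$, so Cauchy–Schwarz gives the claim.

(b) We use the counting argument of Feldman et al. (2017). Hoeffding's inequality for random sign vectors gives a set $V$ of $\lfloor e^{D/5}\rfloor$ unit vectors whose pairwise inner products are at most $\varrho$ in absolute value.

Suppose $\omega\le\delta^2/2$, and suppose that $s$ vectors of $V$ move the mean of $\varphi$ by more than $\delta$. Summing over these vectors with suitable signs,
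$$s\delta\le\Big\|\sum\pm(\mathcal L_v-1)\Big\|\le\sqrt{Cs/\sigma^2+s^2\omega}.$$
Hence $s\le2C/(\sigma\delta)^2$. Applying this to a uniformly random rotation of $V$ gives
$$\Pr_v\big[|\mathbb E[\varphi\mid v]-\mathbb E_{\rm null}\varphi|>\delta\big]\le Ce^{-D/5}/(\sigma\delta)^2.\tag{5}$$
Take $\delta=N^{-1/2}$. ∎

### A.3 Proof of Lemma 1

**Linear link.** Let $K=2L$. As $\beta\to0$, the monic polynomial $1+\beta^K\mathrm{He}_K(s/\beta)$ tends to $1+s^K$, whose roots are simple, non-real and of modulus one. For small $\beta>0$, its roots therefore form conjugate pairs $w_j,\bar w_j$ with $|w_j|\to1$. Set
$$f_j(t)=\tfrac12(\beta t-w_j)(\beta t-\bar w_j).$$
These real quadratics tend to the constant $1/2$, so they map $[-B,B]$ into $(0,1)$ for small $\beta$. Their product is $2^{-L}(1+\beta^K\mathrm{He}_K(t))$. The zeros of $\mathrm{He}_K$ are simple, so this is a flat block.

**Logistic link.** Again let $K=2L$. For $w,a\in\mathbb R^L$, define
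$$G(s)=\sum_{j=1}^L\delta^{-1}\log\big(1+\delta w_je^{a_js-s^2/2}\big)-1,$$
which extends smoothly to $\delta=0$. Let $(w^0,a^0)$ be the weights and nodes of the $L$-point Gauss–Hermite rule. At $(w^0,a^0)$ and $\delta=0$,
$$G(s)=e^{-s^2/2}\Big(\sum_jw_j^0e^{a_j^0s}-e^{s^2/2}\Big).$$
This has a zero of order exactly $K$ at $0$. Indeed, the rule is exact through degree $2L-1$, and it fails in degree $2L$ because it integrates $\mathrm{He}_L^2$ to zero.

Consider the $K$ divided differences $G[\beta t_1,\dots,\beta t_i]$, for $i=1,\dots,K$. They are smooth in $(w,a,\delta,\beta)$, and they equal $G^{(i-1)}(0)/(i-1)!$ when $\beta=0$. So they vanish at $(w^0,a^0,0,0)$.

Their Jacobian in $(w,a)$ is invertible at that point. A kernel vector $(\dot w,\dot a)$ would make
$$\sum_j(\dot w_j+w_j^0\dot a_js)e^{a_j^0s}$$
vanish to order $2L$ at $0$. This function solves a homogeneous linear differential equation of order $2L$ with constant coefficients. It is then identically zero, so $\dot w=\dot a=0$.

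By the implicit function theorem, for small $\delta,\beta>0$ there is $(w,a)$ near $(w^0,a^0)$ with $G(\beta t_i)=0$ for all $i$. By continuity, $G^{(K)}\ne0$ on a fixed neighbourhood of $0$. Rolle's theorem then shows that these $K$ zeros are simple. Set
$$f_j(t)=-\log(\delta w_j)-a_j\beta t+\beta^2t^2/2.$$
Then $F(t)=\exp(-\delta-\delta G(\beta t))$, which gives a flat block with $c=e^{-\delta}$. Choose $S_0(L)$ to bound every $f_j$, both on $[-B,B]$ and in Gaussian $L^2$ norm.

**The link $\mu_*$.** For even $K\ge4$, write $B_K$ for the corresponding $B$. Choose disjoint intervals $[b_K-2\beta_KB_K,\ b_K+2\beta_KB_K]\subset(0,1/2)$. Let $u_K$ be a smooth function supported in the $K$th interval, with $u_K(b_K+\beta_Kt)=\mathrm{He}_K(t)$ for $|t|\le B_K$. Choose $\delta_K>0$ with $\|\delta_Ku_K\|_{C^K}\le2^{-K}$, and set
$$\mu_*(s)=\exp\Big(s-2+\sum_K\delta_Ku_K(s)\Big).$$
This function is smooth, takes values in $(0,1)$, and has $(\log\mu_*)'\in[1/2,3/2]$.

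Take $f_1=b_K+\beta_Kt$, $\ f_2=b_K-\beta_Kt$, and $f_j=b_K$ for $j\ge3$. Since $\mathrm{He}_K$ is even, $F$ is a constant multiple of $\exp(2\delta_K\mathrm{He}_K(t))$ on $[-B_K,B_K]$. This is a flat block of order $K$. ∎

### A.4 Proof of Lemma 2

The quantity $\mathcal E$ equals the expected square-loss regret against $Q$ on the observed rounds.

(a) Extend $\mu$ to $\mathbb R$ by clipping its argument to $\mathcal I$. A net of $(CdT)^{Jd}$ parameter tuples approximates every possible $Q$ within $1/T$. Apply exponential weights to this net.

(b) The function $Q$ is linear in $x^{\otimes\ell}$, with coefficient norm at most $S^\ell$. Apply the Vovk–Azoury–Warmuth forecaster and clip its output to $[0,1]$.

(c) All matrices in Algorithm 1 have polynomial size, so it is efficient. We may assume $T\ge d^{L/2}$, since $\mathcal E\le T$ always.

*Whitening.* Let $\chi=x^{\otimes h}$ and $\Sigma=\mathbb E\chi\chi^\top$. Apply matrix Chernoff to $(I+\Sigma)^{-1/2}(I+\chi\chi^\top)(I+\Sigma)^{-1/2}$, which has mean $I$ and norm at most $1+D_1$. With probability at least $1-1/T$, we get $2I+2\hat\Sigma\succeq I+\Sigma$. The initial rounds and the failure event add at most $T_0+1$ to $\mathcal E$.

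Condition on initial rounds for which this event holds. Then
$$\|\phi_t\|^2\le D_1,\quad\|\psi_t\|^2\le D_2,\quad\mathbb E\phi_t\phi_t^\top\preceq I,\quad\mathbb E\psi_t\psi_t^\top\preceq I.$$
Grouping the layers gives $Q(x_t)=(\phi_t^\top u_1)(\phi_t^\top u_2)(\psi_t^\top w)$, with $|\phi_t^\top u_i|\le1$ and $\|w\|\le C$. Here $u_i=(2I+2\hat\Sigma)^{1/2}\bar u_i$, where $\bar u_i$ is a tensor product of $h$ parameters. Since $\bar u_i^\top\hat\Sigma\bar u_i\le1$, we have $\|u_i\|^2\le2S^{2h}+2$. With $u_\pm=(u_1\pm u_2)/2$,
$$Q(x_t)=\big[(\phi_t^\top u_+)^2-(\phi_t^\top u_-)^2\big]\,\psi_t^\top w.\tag{6}$$

*The potential.* For $|g|\le1$ and real $x$, convexity gives
$$e^{gx-x^2/2}\le e^{-x^2/2}(\cosh x+g\sinh x)\le1+ge^{-x^2/2}\sinh x.$$
Together with the Golden–Thompson inequality $\mathrm{tr}\,e^{U+V}\le\mathrm{tr}\,e^Ue^V$, this yields $\mathrm{tr}\,W_t\le\mathrm{tr}\,W_{t-1}+g_tH_t(\hat z_t)$. The choice of forecast makes the last term nonpositive.

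Let $\Lambda=O(\log d)$ be the logarithm of the dimension of $X_t$. For every $t$, we conclude that
$$\sum_{s\le t}g_sX_s\preceq\Lambda I+\frac12\sum_{s\le t}X_s^2.\tag{7}$$

*First diagonal block.* Let $V=\|T^{-1}\sum_{s\le T}\phi_s\phi_s^\top\|$. Since $T\ge4^{-h}D_1$, integrating the matrix Chernoff tail gives $\mathbb EV^2\le C\Lambda^2$.

Both $\sum_sY_sY_s^\top$ and $\sum_sY_s^\top Y_s$ have norm at most $D_1D_2TV$. For the first, use $\psi_s\psi_s^\top\preceq D_2I$. So (7) gives, for $Z_t=\sum_{s\le t}g_sY_s$,
$$\|Z_t\|\le\sqrt{D_1D_2T}\,(\Lambda+V/2).$$

Fix $u\in\{u_+,u_-\}$. The vector $B_tu$ is the product of the matrix $\sum_{s<t}g_s(\phi_s^\top u)\phi_s\psi_s^\top$ with $\psi_t$. That matrix is independent of $\psi_t$ and has Frobenius norm $\|Z_{t-1}u\|$. Hence
$$\mathbb E\|B_tu\|^2\le\mathbb E\|Z_{t-1}u\|^2\le C\Lambda^2D_1D_2T.\tag{8}$$

*Second diagonal block.* Let $U=\sum_tg_t(\phi_t^\top u)^2\psi_t$ and $\beta=1/(D_1\sqrt{D_2}\,T)$. We expand the square and then evaluate (7) at $u\otimes u$:
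$$\|U\|^2\le TD_2+2\sum_tg_t(u^\top B_tu)(\phi_t^\top u)^2\le TD_2+\frac{2\Lambda\|u\|^4}\beta+\beta D_1\sum_t\|B_tu\|^2.$$
By (8) and $L\ge2$,
$$\mathbb E\|U\|^2\le C\Lambda^2T(D_2+D_1\sqrt{D_2})\le C\Lambda^2Td^{L/2}.$$
Equation (6) now gives $\mathbb E\sum_tg_tQ(x_t)\le C\Lambda\sqrt{Td^{L/2}}$.

*Third diagonal block.* Here (7) gives $-\sum_tg_t\hat z_t\le(\Lambda+\frac12)\sqrt T$. Finally,
$$\mathbb E\sum_to_t(Q(x_t)-\hat z_t)^2=\mathbb E\sum_tg_t(Q(x_t)-\hat z_t).$$
Adding the last two bounds, and using $T_0=\tilde O(\sqrt{Td^{L/2}})$, proves (c). ∎

### A.5 Proof of Theorem 1 and Theorem 4(a, b)

For one arm, let $Q_i$ be the block probabilities and $\hat Q_i$ their forecasts. Block $i$ is reached with probability $\pi_i=\prod_{i'<i}Q_{i'}\le1$. Telescoping gives $|\hat P-P|\le\sum_i\pi_i|\hat Q_i-Q_i|$, and hence
$$(\hat P-P)^2\le J\sum_i\pi_i(\hat Q_i-Q_i)^2.$$
Therefore $\mathbb E\sum_t(\hat P_{a_t}(x_t)-P_{a_t}(x_t))^2\le AJ^2\bar{\mathcal E}$, where $\bar{\mathcal E}$ is the smallest of $T$ and the applicable bounds in Lemma 2.

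For Theorem 1, take $T=n$ and output the forecasting rule of a uniformly random round. Its error is $O(\bar{\mathcal E}/n)$. For Theorem 4, sum (2) over the rounds and take $\Gamma=\sqrt{T/\bar{\mathcal E}}$. This gives $R_T=O(\sqrt{T\bar{\mathcal E}})$. ∎

### A.6 The hard funnels

**The family.** For the linear and logistic links take $K=2L$. For $\mu_*$ take any even $K\ge4$ with $K>4\alpha$. Fix a flat block of order $K$ from Section A.3.

Since $F'(t_i)\ne0$, the equation $F(t)=c+e$ has a solution $t_i(e)$ near $t_i$ that is smooth in $e$. Choose weights on these nodes to match the Gaussian moments of orders $0,\dots,K-1$. This Vandermonde system has a smooth solution, which is the Gauss–Hermite rule at $e=0$. The weights are thus positive for small $e$. We obtain a $K$-family with
$$F=c+e\quad\text{on the support of }\nu_e.\tag{9}$$

**Parameters.** Let $d=\binom{m+2}2$ and $M=d^{K/2}\asymp m^K$. Write $n$ for the sample size or the horizon. For large $m$,
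$$\rho:=\rho^*(n)=\min\{1,\ (\sqrt M/n)^{1/2},\ M/n\}.$$
For $0<\varepsilon<1/4$, set
$$\eta^2=d^{-\varepsilon}\rho,\qquad N=\big\lceil d^{-\varepsilon/2}\min\{M,\sqrt M/\eta^2\}\big\rceil,\qquad\sigma=\frac1{mn}.$$
For large $m$, condition (1) holds with $\gamma=\varepsilon/2$. Since $M\ge d^2$, we also have
$$N\ge d^{1+\varepsilon/2},\qquad\frac{n\eta^2}N\le d^{\varepsilon/2}\max\Big\{\frac{n\eta^2}M,\frac{n\eta^4}{\sqrt M}\Big\}\le d^{-\varepsilon/2}.\tag{10}$$

**Contexts and arms.** Define
$$x(\xi)=\big(1,\ \xi,\ (\xi\xi^\top-I)/\sqrt2\big)\in\mathbb R^d,$$
where symmetric matrices carry the Frobenius inner product. For Gaussian $\xi$, this vector has second moment $I$.

Write $f_j=\sum_{k\le2}a_{jk}h_k$ and set $\theta_j=(a_{j0},\ a_{j1}v,\ a_{j2}vv^\top)$. Then $x(\xi)^\top\theta_j=f_j(\langle\xi,v\rangle)$ and $\|\theta_j\|\le S$. Give these parameters to a longest block of arm 2.

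By the intermediate value theorem, some $b$ between $\min_jf_j(t_1)$ and $\max_jf_j(t_1)$ satisfies $\mu(b)^L=c$. Give the parameter $(b,0,0)$ to every other layer of every arm. With $p_0=\mu(b)^{J-L}$,
$$P_2(x(\xi))=p_0F(\langle\xi,v\rangle),\qquad P_a=p_0c\quad(a\ne2).$$
All parameters approach $(b,0,0)$ as $\beta\to0$ for the linear link, and as $K\to\infty$ for $\mu_*$. This justifies the remarks after Theorem 3.

**Good pairs.** Call a planted pair *good* if $|\zeta|\le\sqrt m$ and $\|\xi\|^2\le2m$. A pair is good with probability $1-e^{-\Omega(m)}$. A good pair satisfies
$$\|x(\xi)\|^2=1+m/2+\|\xi\|^4/2\le4d,\qquad|\langle\xi,v\rangle-\tau|\le\sigma(B+\sqrt m).$$
For large $m$, it follows that $|\langle\xi,v\rangle|\le B$. By (9),
$$|F(\langle\xi,v\rangle)-c-\eta y|\le\Delta:=\frac C{n\sqrt m}.\tag{11}$$
We have $n\Delta=o(1)$. Since $\rho\ge1/n$, we also have $\Delta=o(\eta)$.

**Conditioning.** For a unit vector $\theta$, let $p=x(\xi)^\top\theta$. In $\mathbb E_{\rm null}[p^2\mathcal L_v]$, only the terms of $\mathcal L_v$ of degree at most four contribute. Degrees one to three vanish, and degree four has coefficient $O(\eta)$. By hypercontractivity, the planted second moment of $x$ is $I+O(\eta)$ in operator norm.

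Replacing $x$ by zero on pairs that are not good changes this by $o(1)$. This follows from Cauchy–Schwarz and $\mathbb E\|x\|^4=\mathrm{poly}(m)$. The following two context laws therefore satisfy Assumptions 1 and 2:

- (i) the law of $x(\xi)$ given $v$, conditioned on the pair being good;
- (ii) with probability $1-o(1)$, the uniform law on $N$ planted points $x(\xi_1),\dots,x(\xi_N)$.

For (ii), all $N$ pairs are good with probability $1-o(1)$, and we apply matrix Chernoff with (10).

### A.7 Proof of Theorem 4(c) and Theorem 2

It suffices to treat $\varepsilon<1/4$. Suppose an efficient policy has worst-case regret at most $d^{-\varepsilon}n\sqrt\rho=o(n\eta)$ for all large $d$. We build a test.

Given $(\xi_i,y_i)_{i\le N}$, simulate $n$ rounds. In each round, draw $i$ uniformly from $[N]$ and show $x(\xi_i)$. Let the chosen block be passed with probability $c+\eta y_i$ if arm 2 is played, and with probability $c$ otherwise. Let every other layer be passed with probability $\mu(b)$. The interior of the block is not logged, so this specifies all feedback without using $v$.

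Call a round a *mistake* if $\mathbb 1\{a_t=2\}\ne\mathbb 1\{y_i=1\}$. The test picks a uniformly random round and answers "null" exactly when that round is a mistake.

*Planted case.* With probability $1-o(1)$, law (ii) gives a valid instance and all pairs are good. By (11), the simulation can be coupled with a true run on this instance, failing with probability at most $n\Delta=o(1)$. In the true run, each mistake costs at least $p_0(\eta-\Delta)$. So the test answers "null" with probability $o(1)$.

*Null case.* Fix an index $i$, all the vectors $\xi$, and all signs except $y_i$. The sign $y_i$ is still uniform. Each round uses index $i$ with probability $1/N$, independently of the past.

By the chain rule, the two laws of the history under $y_i=\pm1$ have relative entropy at most $Cn\eta^2/N$. This is $o(1)$ by (10). By Pinsker's inequality, any guess of $y_i$ from the history is wrong with probability at least $1/2-o(1)$. Averaging over the current index, the test answers "null" with probability at least $1/2-o(1)$.

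The advantage is at least $1/2-o(1)$, which contradicts Hypothesis 1. This proves Theorem 4(c).

For Theorem 2, suppose an efficient estimator has error at most $d^{-2\varepsilon}\rho=o(\eta^2)$ for all large $d$. Train it on $n$ simulated rounds of arm 2, and draw one more index $i$. Answer "null" when
$$\mathbb 1\{\hat P(x(\xi_i))>p_0c\}\ne\mathbb 1\{y_i=1\}.$$
In a true run, this event forces squared error at least $p_0^2(\eta-\Delta)^2$. Both cases above then apply unchanged. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.8 Proof of Theorem 3

Use the funnel of arm 2 with context law (i). Given a planted pair, draw $z\sim\mathrm{Bernoulli}(c+\eta y)$. Produce a logged example from $(\xi,z)$ by using $z$ as the block's outcome and drawing the other layers independently. This map does not depend on $v$.

By (11), its output is within total variation $\Delta+e^{-\Omega(m)}=o(n^{-1/2})$ of a true example. Up to this error, every query is therefore a query about $(\xi,z)$.

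Formula (3) holds with $z$ in place of $y$, where under the null $z\sim\mathrm{Bernoulli}(c)$ is independent of $\xi$. For $K\le k<2K$, smoothness and $\lambda_k(0)=0$ give
$$\mathbb E[h_k(\tau)\mid z=1]=\frac{(c+\eta)\lambda_k(\eta)+(c-\eta)\lambda_k(-\eta)}{2c}=O(\eta^2).$$
The same bound holds for $z=0$. So (4) improves to
$$\omega\le C(\eta^4\varrho^K+\varrho^{2K})\le\frac{CD^K}n\Big(d^{-2\varepsilon}+\frac nM\Big).$$
Since $\alpha<K/2$, this is $o(1/n)$ for $D=d^{2\varepsilon'}$ with $\varepsilon'$ small enough. Thus (5) applies to functions of $(\xi,z)$ with $\delta=n^{-1/2}/2$. By (4), it also applies to functions of $(\xi,y)$ with $\delta=1/8$.

Let the oracle return the null mean whenever that answer is valid, and the true mean otherwise. Fix the algorithm's random seed and run it on null answers. This fixes its queries and its output $\hat P$.

Apply (5) to these queries and to the event $\{y(\hat P(x(\xi))-p_0c)\le0\}$, which has null probability at least $1/2$. By a union bound, for a $1-o(1)$ fraction of directions $v$, all null answers are valid and this event has planted probability at least $3/8$. For each such $v$, the error is at least
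$$(3/8-o(1))\,p_0^2(\eta-\Delta)^2.$$
Averaging over seeds and directions gives a single $v$ with error $\Omega(d^{-\varepsilon}\rho)$. Running the argument with $\varepsilon/2$ in place of $\varepsilon$ absorbs the constant. ∎
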